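# Sketching for Two-Stage Least Squares Estimation: An Optimal Finite-Sample Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-stage least squares (2SLS) estimate computed from a CountSketch with $m$ rows is known to be asymptotically normal when the $n$ observations are i.i.d. with four moments, the instruments are strong, and $m/n\to0$. This paper replaces that limit theorem with a finite-sample bound of optimal order. There are three results. First, for every fixed data set, the law of the sketched estimator is close to its exact law in a normal homoskedastic model with $m$ observations. The error is controlled by the leverage scores, is $O(\sqrt m/n)$ under bounded kurtosis, and does not depend on instrument strength. Second, this rate cannot be improved, and the leverage condition is necessary as well as sufficient for approximating the sketched cross products. Third, for stationary ergodic data with two moments and $m\to\infty$, the normal limit holds if and only if $m/n^2\to0$. For i.i.d. data with four moments, its error has the sharp order $m^{-1/2}+\sqrt m/n$.

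**Keywords:** sketching, two-stage least squares, CountSketch, Berry–Esseen bound, weak instruments

## 1 Introduction

A regression on a very long data set can be made cheap by replacing its $n$ rows with $m$ random linear combinations of them. The first guarantees for such sketches were worst-case error bounds (Sarlós, 2006; see Woodruff, 2014, for a survey). CountSketch (Clarkson and Woodruff, 2017) is especially attractive because it is computed in one pass, in time proportional to the number of nonzero entries.

Inference requires the distribution of the sketching error. Ahfock et al. (2021) derive it exactly for least squares with a Gaussian sketch, and show that CountSketch has the same limit when $m$ is fixed. Wang et al. (2024) prove normal limits for fixed data as $m$ grows. Lee and Ng (2020, 2022) allow endogenous regressors. Their model is

$$y_i=X_i^T\beta_0+e_i,\qquad \mathbb E(Z_ie_i)=0,\qquad i=1,\dots,n, \tag{1}$$

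with $p$ regressors and $q\ge p$ instruments. Let $\hat\beta$ and $\tilde\beta$ be the full-sample and sketched 2SLS estimators. Theorem 3 of Lee and Ng (2020) states that

$$\sqrt m(\tilde\beta-\hat\beta)\to_d N(0,V_0),\qquad V_0:=\mathbb E(e_i^2)\big[\mathbb E(X_iZ_i^T)\{\mathbb E(Z_iZ_i^T)\}^{-1}\mathbb E(Z_iX_i^T)\big]^{-1}, \tag{2}$$

for i.i.d. data with four moments and a fixed full-rank first stage, as $m\to\infty$ and $m/n\to0$.

This result gives no error bound, and the error can be large. In the application of Lee and Ng (2020), $n=247{,}199$ and the full-sample standard error is $0.0150$. For $m=16{,}000$, (2) therefore predicts a standard deviation of about $0.059$ across sketches, whereas their Table 2 reports $0.030$. Sketching reduces the effective sample size, so instruments that are adequate in the full sample may be weak in the sketch.

We compare the sketched estimator with its exact distribution in a normal model with $m$ observations, and obtain three results. The first is a bound on the error of this comparison that holds for arbitrary fixed data, uniformly in $m$ above a constant and uniformly in instrument strength. The second shows that the bound is optimal. The third extends (2) to dependent data with two moments, determines the exact range of $m$ in which it holds, and gives its sharp rate.

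Section 2 defines the estimators. Section 3 gives the finite-sample results, and Section 4 applies them to random data and to inference. Section 5 discusses the size and sparsity of the sketch, and Section 6 lists open problems. All proofs are in Appendix A.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The symmetric $d\times d$ matrices form the space $\mathbb S^d$, with semidefinite order $\preceq$. The projection on the columns of $Z$ is $P_Z$, and $\mathrm i=\sqrt{-1}$.

A subset of a Euclidean space has *complexity* $\kappa$ if it is formed by unions, intersections and complements from at most $\kappa$ sets $\{Q>0\}$, where each $Q$ is a polynomial of degree at most $\kappa$. The coefficients are unrestricted. Intervals, rectangles and ellipsoids are examples.

## 2 Sketched Two-Stage Least Squares Estimators

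Stack the observations in $y$, $X$ and $Z$, and denote the data by $\mathcal D_n$. The full-sample estimator is

$$\hat\beta:=(X^TP_ZX)^{-1}X^TP_Zy .$$

A CountSketch with $m$ buckets is an $m\times n$ matrix $\Pi$ whose $i$-th column $\pi_i$ has the single nonzero entry $\sigma_i$ in position $h(i)$. The signs $\sigma_i$ are uniform on $\{\pm1\}$ and the buckets $h(i)$ are uniform on $\{1,\dots,m\}$. All are independent of each other and of the data. The sketched estimator $\tilde\beta$ is 2SLS applied to $(\Pi y,\Pi X,\Pi Z)$. An event such as $\{\tilde\beta\in B\}$ includes the requirement that the statistic is well defined.

Our benchmark replaces $\Pi$ by a matrix $\Pi^*$ with i.i.d. $N(0,1/m)$ entries. Call the resulting estimator $\beta^*$. Given the data, the rows of $\Pi^*[y,X,Z]$ are i.i.d. normal. Thus $\beta^*$ is 2SLS on $m$ observations from a normal homoskedastic reduced form, the setting of classical exact distribution theory (Phillips, 1983).

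## 3 Finite-Sample Properties of Sketched 2SLS Estimators

In this section the data are fixed and only the sketch is random. Let $d\le1+p+q$ be the rank of $[y,X,Z]$. Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of its column space, and write $a_i^T$ for the rows of $U$. The leverage scores $\ell_i:=|a_i|^2$ sum to $d$. Define

$$\Delta:=\sum_i\ell_i^2+\sum_{i\ne j}\ell_i\ell_j\min\big\{1,\sqrt{m\ell_i\ell_j}\big\}.$$

By the Cauchy–Schwarz inequality,

$$\Delta\le\sum_i\ell_i^2+\sqrt m\Big(\sum_i\ell_i^{3/2}\Big)^2\le(1+d\sqrt m)\sum_i\ell_i^2 . \tag{3}$$

The quantity $n\sum_i\ell_i^2$ is the uncentered multivariate sample kurtosis. When it is bounded, $\Delta=O(\sqrt m/n)$.

All cross products of the sketched data are linear functions of $G:=U^T\Pi^T\Pi U$. Define $G^*$ in the same way from $\Pi^*$, so that $mG^*$ is Wishart with $m$ degrees of freedom and scale $I_d$. Let

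$$\mathcal E_\kappa:=\sup\big\{|\mathbb P(G\in B)-\mathbb P(G^*\in B)|:\ B\subset\mathbb S^d\text{ has complexity }\kappa\big\}.$$

**Theorem 1.** *There are constants $m_0=m_0(d)$ and $C=C(d,\kappa)$ such that, for every $n$, every data set of rank $d$ and every $m\ge m_0$,*

$$\mathcal E_\kappa\le C\Delta .$$

Some lower bound on $m$ is needed. If $m=d=1$ and the data are constant, then $G$ has atoms of order $n^{-1/2}$, while $\Delta$ has order $1/n$.

The entries of $\tilde\beta$ are ratios of polynomials in $G$. Instrument strength affects their coefficients, but the bound on their degrees depends only on $p$ and $q$. This gives the following corollary.

**Corollary 1.** *For every data set, every $m\ge m_0$ and every $B\subset\mathbb R^p$ of complexity $\kappa$,*

$$|\mathbb P(\tilde\beta\in B)-\mathbb P(\beta^*\in B)|\le C(p,q,\kappa)\,\Delta .$$

*A bound $C(p,q)\Delta$ also holds for the distribution functions of the conventional (homoskedastic) $t$, first-stage $F$ and overidentification statistics.*

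No relevance or exogeneity condition is imposed. The next result shows that neither the condition $\Delta\to0$ nor the rate can be improved.

**Theorem 2.**

*(i) Fix $d$ and $\kappa\ge1$. Along any sequence of data sets of rank $d$ and sketch sizes $m\ge m_0$, we have $\mathcal E_\kappa\to0$ if and only if $\Delta\to0$.*

*(ii) Let $n$ be even, $Z_i=1$, $y_i=(-1)^i$, $X_i=1+y_i$ and $m_0\le m\le n^2$. Then $\Delta$ has order $\sqrt m/n$, and for every law $\nu$ without atoms,*

$$\sup_{\text{intervals }I}\big|\mathbb P\big(\sqrt m(\tilde\beta-\hat\beta)\in I\big)-\nu(I)\big|\ge\frac{\sqrt m}{24n}.$$

*If $\nu$ is a centered normal law, the supremum is at least $c(m^{-1/2}+\sqrt m/n)$ for an absolute constant $c>0$.*

The proof of Theorem 1 starts from the observation that a Gaussian sketch is a limit of CountSketches. Replace a row $a$ by $N$ copies of $a/\sqrt N$, and repeat this for every row indefinitely. The cross products of the data do not change, and the sketch becomes Gaussian. One replacement involves at most $N$ buckets. We condition on those buckets and show that the others smooth the law of $\sqrt m(G-I_d)$ down to scale $\Delta$. When $m$ is smaller than a multiple of $\log(1/\Delta)$, the highest frequencies need a separate argument.

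The closest results on sketching are the limit theorems cited in the introduction. Ahfock et al. (2021) fix $m$, Wang et al. (2024) take $m\to\infty$ with $m<n$ under delocalization conditions, and Lee and Ng (2020, 2022) require $m/n\to0$. Dereziński (2023) compares other sparse sketches with sub-Gaussian designs in total variation, which does not identify the law of the estimator. We know of no earlier optimal rate for a countsketched estimator.

In probability theory, Bentkus and Götze (1997) and Götze and Zaitsev (2014) prove the rate $1/n$ for a single quadratic form of an i.i.d. sum, with constants that depend on the dimension or the covariance. Theorem 1 treats several quadratic forms jointly, allows nonconvex sets and unequal summands, and has the optimal dependence on $m$. It uses the symmetrization of Götze (1979) and the multiplicative inequality method of Bentkus and Götze (1997). Rydin Myerson (2018) uses the latter method for systems of forms in number theory. The threshold $m\asymp n^2$ also appears for Pearson's statistic with $m$ cells (Rempała and Wesołowski, 2016).

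## 4 Statistical Properties of Sketched 2SLS Estimators

We now let the data be random, with $p$ and $q$ fixed.

**Assumption 1.** The sequence $(y_i,X_i,Z_i)$ is stationary and ergodic, has finite second moments, and satisfies (1). Moreover, $\mathbb E(e_i^2)>0$, $\mathbb E(Z_iZ_i^T)$ is nonsingular, and $\mathbb E(Z_iX_i^T)$ has rank $p$.

**Theorem 3.** *Let Assumption 1 hold and let $m=m_n\to\infty$.*

*(i) If $m/n^2\to0$, then almost surely the conditional law of $\sqrt m(\tilde\beta-\hat\beta)$ given $\mathcal D_n$ converges to $N(0,V_0)$.*

*(ii) If $m/n^2\not\to0$, then (2) fails.*

*(iii) If the data are i.i.d. with finite fourth moments, then for every $v\ne0$,*

$$\sup_{\text{intervals }I}\Big|\mathbb P\big(\sqrt m\,v^T(\tilde\beta-\hat\beta)\in I\mid\mathcal D_n\big)-\mathbb P\big(N(0,v^TV_0v)\in I\big)\Big|=O_p\Big(\frac1{\sqrt m}+\frac{\sqrt m}{n}\Big).$$

Part (i) contains (2). It also shows that the variance is $V_0$ under serial dependence and when $m$ is a fixed fraction of $n$. In the design of Theorem 2(ii), both terms of the rate in (iii) are attained. For $m\le n$, the benchmark $\beta^*$ therefore improves on the normal limit by a factor of order $n/m$, even with strong instruments.

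### 4.1 Inference on $\hat\beta$ and $\beta_0$

For $b\in\mathbb R^p$, let $u=y-Xb$, $\tilde u=\Pi u$ and $\tilde Z=\Pi Z$. The sketched Anderson and Rubin (1949) statistic is

$$AR(b):=\frac{\tilde u^TP_{\tilde Z}\tilde u/q}{\tilde u^T(I_m-P_{\tilde Z})\tilde u/(m-q)}.$$

Let $F_{q,m-q}$ denote the $F$ distribution function.

**Corollary 2.** *Fix the data, suppose that $[Z,u]$ has rank $q+1$, and let $R^2=|P_Zu|^2/|u|^2$. For $m\ge m_0$,*

$$\sup_x|\mathbb P(AR(b)\le x)-F_{q,m-q}(x)|\le C(p,q)\Delta+mR^2/2 .$$

If $q=p$ and $b=\hat\beta$, then $R=0$. Inverting the usual $F$ test then gives a confidence set for the full-sample estimate with coverage error at most $C\Delta$, however weak the instruments are. If $b=\beta_0$ and the data are i.i.d. with four moments, then $R^2=O_p(1/n)$ and the conditional size error is $O_p(m/n)$. This needs neither homoskedasticity nor a rank condition on $\mathbb E(Z_iX_i^T)$.

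## 5 The Choice of $m$ and of Sparsity

Under bounded kurtosis, the error in Theorem 1 is $O(n^{-1/2})$ throughout $m_0\le m\le n$. The size $m$ can thus be chosen by a power calculation in the normal model. If some observations have high leverage, a denser sketch restores the approximation.

**Corollary 3.** *Replace $\Pi$ by $s^{-1/2}(\Pi_1+\dots+\Pi_s)$, where the $\Pi_j$ are independent CountSketches and $m\ge m_0$. Then*

$$\mathcal E_\kappa\le C(d,\kappa)\frac{\sqrt m}{s}\sum_i\ell_i^2 .$$

*Moreover, $\mathcal E_\kappa\to0$ uniformly over all data sets of rank $d$ if and only if $s/\sqrt m\to\infty$.*

## 6 Extensions and Future Research

The results are sharp in $m$ and $n$, but we have not optimized $C$ or $m_0$. Their dependence on $d$ would have to be determined before the bounds could be used numerically or with a growing number of instruments. Theorem 2(i) concerns the whole matrix of cross products, so a particular statistic may be well approximated under a weaker condition. Statistics that are not functions of the cross products, such as robust standard errors, are not covered.

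## A Proofs

### A.1 Proof of Theorem 1

Identify $\mathbb S^d$ isometrically with $\mathbb R^D$, where $D=d(d+1)/2$. Put

$$S=\sqrt m(G-I),\qquad S^*=\sqrt m(G^*-I),\qquad M=6D+5 .$$

Constants $c,C>0$ may change from line to line. They depend only on $d$, and from Lemma 6 on also on $\kappa$. The constants $c_0,C_1,m_0,\Delta_0$ depend only on $d$ and are chosen in that order. We may assume $\Delta\le\Delta_0\le1/64$, since otherwise the theorem is trivial.

Let $\lambda=16\Delta/\sqrt m$, and call a vector $a$ *light* if $|a|^2\le\lambda$. Keeping only the rows that are not light in the definition of $\Delta$ gives $\Delta\ge16\Delta(\sum_{\ell_i>\lambda}\ell_i)^2$. Hence

$$\sum_ia_ia_i^T=I,\qquad \sum_i|a_i|^4\le\Delta,\qquad \sum_{a_i\text{ not light}}|a_i|^2\le\tfrac14 . \tag{4}$$

The first lemma bounds the characteristic function of a sketched Gram matrix.

**Lemma 1.** *There is $c_0\in(0,1)$ with the following property. Let $Y=\sum_j\pi_jb_j^T$ be a CountSketch with $r\ge1$ buckets of vectors $b_j\in\mathbb R^d$. Suppose that some index set $J$ satisfies*

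$$\max_{j\in J}|b_j|^2\le\Lambda\le c_0,\qquad I/16\preceq\sum_{j\in J}b_jb_j^T\preceq2I .$$

*For $T\in\mathbb S^d$ with $\tau=|T|>0$ and any $H\in\mathbb R^{r\times d}$, let $f=|\mathbb E\exp(\mathrm i\langle T,Y^TY\rangle+\mathrm i\langle H,Y\rangle)|$. Then*

*(a) $f\le\exp(-c\min\{\tau^2/r,r\})$ if $\tau\Lambda\le c_0$;*

*(b) $f\le[C(r/\tau+\sqrt{\tau\Lambda})]^{r/4}$.*

*Proof.* Condition on the $\pi_j$ with $j\notin J$. This only changes $H$ and adds a constant phase. For independent random signs $\epsilon_j$, we have $\mathbb E|\sum_J\epsilon_jb_jb_j^T|^2\le2d\Lambda$. So for small $c_0$ there is a partition $J=J_1\cup J_2$ with

$$\Sigma_l:=\sum_{j\in J_l}b_jb_j^T\succeq I/64,\qquad l=1,2 .$$

Let $Y_l$ be the sketch of the vectors in $J_l$, and let $\bar Y_l$ be the difference of two independent copies of $Y_l$. The only term of the phase that involves both $Y_1$ and $Y_2$ is $2\langle Y_1T,Y_2\rangle$. Two applications of Cauchy–Schwarz give

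$$f^4\le\mathbb E\exp(2\mathrm i\langle\bar Y_1T,\bar Y_2\rangle).$$

Take any $0<\rho\le1/(2r)$. At a matrix with rows $\theta_k^T$, the characteristic function of $\bar Y_l$ is

$$\prod_{j\in J_l}\Big(\frac1r\sum_k\cos\theta_k^Tb_j\Big)^2\le\exp\Big(-\rho\sum_k\sum_{j\in J_l}(1-\cos2\theta_k^Tb_j)\Big),$$

by Jensen's inequality and $1-x\le e^{-x}$. The right side is the characteristic function of a matrix whose rows are i.i.d. copies of $2\xi_l^T$. Here $\xi_l=\sum_{J_l}N_jb_j$, and the $N_j$ are independent with $\mathbb Ee^{\mathrm ixN_j}=e^{-\rho(1-\cos x)}$. Apply this bound to $\bar Y_2$ and then to $\bar Y_1$, each time conditioning on the other matrix. The buckets become independent, and

$$f^4\le(\mathbb E\cos\vartheta)^r,\qquad \vartheta=8\xi_1^TT\xi_2, \tag{5}$$

where

$$\mathbb E\cos\vartheta=\mathbb E\exp\Big(-\rho\sum_{j\in J_2}(1-\cos8\xi_1^TTb_j)\Big)\ge0 . \tag{6}$$

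(a) We have $\mathbb E\vartheta^2=64\rho^2\operatorname{tr}(T\Sigma_1T\Sigma_2)\ge c\rho^2\tau^2$ and $\mathbb E|\xi_l|^4\le C\rho(\rho+\Lambda)$. Since $\cos x\le1-x^2/2+x^4/24$,

$$\mathbb E\cos\vartheta\le1-c\rho^2\tau^2+C\rho^2\tau^2(\rho\tau+\Lambda\tau)^2 .$$

Take $\rho=\min\{1/(2r),c_0/\tau\}$ with $c_0$ small, and use (5).

(b) We may assume $\theta:=\tau\Lambda\le1$. The event $8\tau\sqrt\Lambda|\xi_1|>1$ has probability at most $C\theta\rho\tau$. Off this event, the integrand in (6) is at most $\exp(-c\rho\tau^2(v^T\xi_1)^2)$, where $v$ is a unit eigenvector of $T$ whose eigenvalue has the largest modulus.

The variable $v^T\xi_1$ is compound Poisson, with variance between $\rho/64$ and $2\rho$ and jumps of size at most $\sqrt\Lambda$. By infinite divisibility and the Berry–Esseen theorem, its Kolmogorov distance from the matching normal law is at most $C\sqrt{\Lambda/\rho}$. The function $x\mapsto e^{-ax^2}$ has total variation $2$, so

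$$\mathbb E\cos\vartheta\le C\Big(\theta\rho\tau+\frac1{\rho\tau}+\sqrt{\frac{\theta}{\rho\tau}}\Big).$$

Take $\rho=\min\{1/(2r),1/(\tau\sqrt\theta)\}$ and use (5). ∎

Fix a real even Schwartz function $\chi$ on $\mathbb R^D$ whose Fourier transform equals $1$ for $|t|\le1$ and $0$ for $|t|\ge2$. Write $\chi_K(x)=K^D\chi(Kx)$. Call a bounded function $\phi$ *$K$-limited* if $\phi=\phi*\chi_K$. Such a function satisfies $\|\partial^\alpha\phi\|_\infty\le CK^{|\alpha|}\|\phi\|_\infty$ for $|\alpha|\le4$.

**Lemma 2.** *Let $K\ge1$. Suppose that a probability measure $\mu$ satisfies $\int|x-x_0|\,d\mu\le C$ for some $x_0$, and $|\hat\mu(t)|\le C(1+|t|)^{-M}$ for $|t|\le2K$. Then $\|\partial^\alpha(\mu*\chi_K)\|_1\le C'$ for $|\alpha|\le4$, where $C'$ depends only on $C$ and $d$.*

*Proof.* Translate so that $x_0=0$. For $1\le u\le K$, let $g_u=\mu*\partial^\alpha(\chi_u-\chi_{u/2})$. Its Fourier transform is supported in $u/2\le|t|\le2u$, so $\|g_u\|_\infty\le Cu^{4+D-M}$. Also $\int|x||g_u|\le Cu^4$. Splitting the integral at $|x|=u^5$ gives

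$$\|g_u\|_1\le Cu^{4+6D-M}+C/u\le C/u .$$

Sum over $u=K,K/2,\dots$ while $u\ge1$. The remaining term is $\mu*\partial^\alpha\chi_u$ with $u<1$, which has bounded norm. ∎

From now on set

$$K_1=\frac{c_0}{32\Delta},\qquad K=\begin{cases}K_1&\text{if }m\ge C_1\log(1/\Delta),\\ \Delta^{-1/2}&\text{otherwise.}\end{cases}$$

For small $\Delta_0$ we have $1\le K\le K_1\le1/\Delta$.

**Lemma 3.** *Let $Y$ be a CountSketch with $r\in[m/2,m]$ buckets of vectors satisfying $\sum_jb_jb_j^T\preceq I$ and $\sum_{b_j\text{ light}}b_jb_j^T\succeq I/2$. If $\phi$ is $K$-limited, then the derivatives of $x\mapsto\mathbb E\phi(x+\sqrt mY^TY)$ up to order four are bounded by $C\|\phi\|_\infty$.*

*Proof.* Let $\mu$ be the law of $\sqrt mY^TY$. The function equals $\int\phi(x+z)(\mu*\chi_K)(z)\,dz$, so it suffices to verify the hypotheses of Lemma 2. The moment condition follows from $\mathbb E|Y^TY-\mathbb EY^TY|^2\le2d^2/r$.

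Let $|t|\le2K$. Apply Lemma 1 with $T=\sqrt m\,t$ and $\Lambda=\lambda$, so that $\tau\Lambda=16\Delta|t|\le c_0$. Part (a) gives

$$|\hat\mu(t)|\le\exp(-c\min\{|t|^2,m\}).$$

If $m\ge C_1\log(1/\Delta)$ and $C_1$ is large, then $e^{-cm}\le\Delta^M$, and this bound suffices. In the other case it suffices for $|t|\le m$. For $m\le|t|\le2\Delta^{-1/2}$, part (b) gives $|\hat\mu(t)|\le(C|t|^{-1/2})^{r/4}\le|t|^{-M}$ when $m_0$ is large. ∎

**Lemma 4.** *If $\phi$ is $K$-limited, then $|\mathbb E\phi(S)-\mathbb E\phi(S^*)|\le C\Delta\|\phi\|_\infty$.*

*Proof.* Let $\|\phi\|_\infty=1$ and $N=\lceil\sqrt m\rceil\le m/2$. To *split* a row $a$ is to replace it by $N$ copies of $a/\sqrt N$. In each round $g=0,1,\dots$, split one at a time all the rows present at the start of that round. Every intermediate list satisfies (4). During round $g$, the sum of the fourth powers of its norms is at most

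$$L=L_g:=N^{-g}\sum_i\ell_i^2\le\Delta .$$

By the central limit theorem, the sketch of the list converges in law to $\Pi^*U$ as $g\to\infty$. It remains to add up the changes in $\mathbb E\phi$.

*One split.* Let $a$ be the row being split and $\ell=|a|^2$. Let $Y^\circ=\sum_j\pi_jb_j^T$ be the sketch of the other rows. The full sketch is $Y^\circ+\pi a^T$, where $\pi$ is the sum of $N'$ independent CountSketch columns divided by $\sqrt{N'}$. Here $N'=1$ before the split and $N'=N$ after it. In both cases $\pi$ is symmetric, $\mathbb E\pi\pi^T=I_m/m$ and $\operatorname{Var}|\pi|^2\le2/m$.

The normalized Gram matrix is $S^\circ+\eta+\zeta$, where

$$S^\circ=\sqrt m(Y^{\circ T}Y^\circ+aa^T-I),\qquad \eta=\sqrt m(Y^{\circ T}\pi a^T+a\pi^TY^\circ),\qquad \zeta=\sqrt m(|\pi|^2-1)aa^T .$$

Changing $\pi$ to $-\pi$ changes only the sign of $\eta$, and $\mathbb E(\zeta\mid Y^\circ)=0$. Therefore

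$$\mathbb E\phi(S^\circ+\eta+\zeta)=\mathbb E\big\{\phi(S^\circ)+\tfrac12\phi''(S^\circ)[\eta,\eta]\big\}+\mathbb E\mathcal R,$$

where

$$\mathcal R=\tfrac12\sum_\pm\phi(S^\circ+\zeta\pm\eta)-\phi(S^\circ)-\phi'(S^\circ)[\zeta]-\tfrac12\phi''(S^\circ)[\eta,\eta].$$

The first expectation on the right is the same for both values of $N'$. So it suffices to bound $\mathbb E\mathcal R$ for each value.

*Moments.* We have $\mathbb E|\zeta|^2\le2\ell^2$ and $|\eta|\le2|\sum_jz_j|$, where $z_j=\sqrt{m\ell}\,(\pi_j^T\pi)b_j$. Given $\pi$, the $z_j$ are independent and symmetric, with

$$\mathbb E(|z_j|^2\mid\pi)=\ell|b_j|^2|\pi|^2,\qquad \mathbb E(|z_j|^4\mid\pi)\le m\ell^2|b_j|^4|\pi|^4 .$$

Thus $\mathbb E|\eta|^4\le Cm\ell^2$. Put $\omega(x)=\min\{x^2,x^4\}$, so that $\omega(x+x')\le16(x^4+x'^2)$ for $x,x'\ge0$. Use the fourth moment for $\sum_jz_j1\{|z_j|\le1\}$ and the second moment for the rest of the sum. This gives

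$$\mathbb E\omega(|\eta|)\le C\Big(\ell^2+\sum_j\mathbb E\omega(|z_j|)\Big)\le C\Big(\ell^2+\ell\sum_j|b_j|^2\min\{1,m\ell|b_j|^2\}\Big). \tag{7}$$

*Conditioning.* Let $\mathcal B$ be the set of buckets used by the $N'$ columns that form $\pi$. Let $\mathcal F$ be generated by these columns and by all the $\pi_j1\{h(j)\in\mathcal B\}$. Then $\eta$ and $\zeta$ are $\mathcal F$-measurable. Given $\mathcal F$, the matrix $S^\circ$ is a constant plus $\sqrt mY^TY$, where $Y$ is a CountSketch of the rows outside $\mathcal B$ into the remaining buckets.

Let $\Omega$ be the event $\sum_{h(j)\in\mathcal B}|b_j|^2\le1/8$. Since $\ell\le1/8$, (4) shows that Lemma 3 applies on $\Omega$. Taylor's theorem for the function $x\mapsto\mathbb E\{\phi(S^\circ+x)\mid\mathcal F\}$ then gives

$$|\mathbb E(\mathcal R\mid\mathcal F)|\le C\{\omega(|\eta|)+|\zeta|^2\}\quad\text{on }\Omega . \tag{8}$$

Indeed, a second-order expansion gives $C(|\eta|^2+|\zeta|^2)$, and a fourth-order expansion in $\eta$ gives $C(|\eta|^4+|\eta|^2|\zeta|+|\zeta|^2)$.

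Given the $N'$ columns, the sum defining $\Omega$ has independent terms in $[0,\sqrt L]$ and mean at most $2d/\sqrt m$. By Chernoff's bound, $\Omega$ fails with conditional probability at most

$$(16ed/\sqrt m)^{1/(8\sqrt L)}\le L^6/m$$

when $m_0$ is large and $\Delta_0$ is small. We always have $|\mathcal R|\le CK^2(|\eta|^2+|\zeta|^2)$, and $K\le1/L$. Cauchy–Schwarz for the $\eta$ term therefore gives $\mathbb E|\mathcal R|1_{\Omega^c}\le C\ell L$. Together with (7) and (8), this shows that one split changes $\mathbb E\phi$ by at most

$$C\Big(\ell^2+\ell L+\ell\sum_j|b_j|^2\min\{1,m\ell|b_j|^2\}\Big).$$

*Summation.* When $a_i$ is split in round $0$, the other rows are the $a_j$ with $j\ne i$ or their pieces. Since $\min\{1,x^2\}\le\min\{1,x\}$ for $x\ge0$, this round costs at most $C\Delta$. Round $g\ge1$ costs at most

$$C(L_g+mL_g^2)\le C\Delta(N^{-g}+N^{2-2g}),$$

and these costs sum to at most $C\Delta$. ∎

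When $m$ is small, the frequencies between $K$ and $K_1$ remain to be treated.

**Lemma 5.** *Let $m<C_1\log(1/\Delta)$. Let $\phi$ be $K_1$-limited, with $\|\phi\|_\infty\le1$ and $\int|\nabla\phi(x)|(1+|x|)^{-D-1}dx\le1$. Then $\phi_1=\phi-\phi*\chi_{K/2}$ satisfies*

$$|\mathbb E\phi_1(S)|+|\mathbb E\phi_1(S^*)|\le C\Delta .$$

*Proof.* We bound $\mathbb E\phi_1(S)$ using only (4). The bound for $S^*$ then follows by repeated splitting.

*Conditioning on the buckets.* Put $b_i=\sqrt m\,a_i$ and $\Lambda=m\lambda=16\sqrt m\Delta$, which is at most $c_0$ for small $\Delta_0$. Apply Hoeffding's inequality entrywise. Outside an event of probability at most $Cm\exp(-c/(m^2\Delta))\le\Delta$, every bucket $k$ satisfies

$$\sum_{h(i)=k}b_ib_i^T\preceq2I,\qquad \sum_{h(i)=k,\ a_i\text{ light}}b_ib_i^T\succeq I/2 .$$

Since $\phi_1$ is bounded, we may condition on such an $h$. Let $u_k=\sum_{h(i)=k}\sigma_ib_i$. The characteristic function of $S$ is then

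$$\Psi(t)=\prod_kf_k(t/\sqrt m),\qquad f_k(T)=\mathbb E\exp(\mathrm i\langle T,u_ku_k^T-I\rangle).$$

By Khintchine's inequality, the derivatives of $f_k$ up to order $D+1$ are bounded by $C$.

*Reduction to an integral.* We have $\phi_1=\phi*(\chi_{K_1}-\chi_{K/2})$. The Fourier transform of this kernel is supported in $\mathcal A=\{K/2\le|t|\le2K_1\}$. Using $1=\sum_jt_j^2/|t|^2$, write $\phi_1=\sum_j(\partial_j\phi)*g_j$. Each $\hat g_j$ is smooth and supported in $\mathcal A$, with derivatives up to order $D+1$ bounded by $C/|t|$. Fourier inversion and integration by parts bound $(1+|x|)^{D+1}|\mathbb Eg_j(S-x)|$ by $C\mathcal J$, where

$$\mathcal J=\max_{|\alpha|\le D+1}\int_{\mathcal A}|\partial^\alpha\Psi(t)|\frac{dt}{|t|}.$$

Hence $|\mathbb E\phi_1(S)|\le C\mathcal J$, and it suffices to show that $\mathcal J\le C\Delta$.

*A multiplicative inequality.* Fix $k$. Let $u_k'$ be an independent copy of $u_k$, and let $\mathcal I$ be the set of indices where their signs agree. Then $u_k=v+v'$ and $u_k'=v-v'$, where $v$ and $v'$ are the sums over $\mathcal I$ and its complement. Given $\mathcal I$ and $v'$, the phase $u_k^TTu_k-u_k'^TT'u_k'$ equals $v^T(T-T')v$ plus an affine function of $v$.

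By Chebyshev's inequality, the light rows in $\mathcal I$ satisfy $\sum b_ib_i^T\succeq I/16$ except with probability $C\Lambda$. Lemma 1(b) with $r=1$ now gives, for $x=|T-T'|>0$,

$$|f_k(T)||f_k(T')|\le C\big(x^{-1}+\sqrt{\Lambda x}\big)^{1/4}.$$

The exceptional probability has been absorbed, because $x^{-1}+\sqrt{\Lambda x}\ge\Lambda^{1/3}$. Consequently, if $|f_k(T)|$ and $|f_k(T')|$ are both at least $\gamma\in(0,1]$, then

$$|T-T'|\le C\gamma^{-8}\quad\text{or}\quad|T-T'|\ge c\gamma^{16}/\Lambda . \tag{9}$$

*Level sets.* On $\mathcal A'=\mathcal A/\sqrt m$ we have $1\le|T|\le c_0/\Lambda$ and $|T|^{-2}\le4m\Delta$. Let $E_\gamma=\{T\in\mathcal A':|f_k(T)|\ge\gamma\}$.

Cover $\mathcal A'$ by $C\gamma^{-16D}$ cubes of diameter less than $c\gamma^{16}/\Lambda$. By (9), each cube meets $E_\gamma$ in a set of diameter at most $C\gamma^{-8}$. So $E_\gamma$ has volume at most $C\gamma^{-24D}$.

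Next take $T'=0$ in (9). Either alternative gives $1/|T|\le Cm\Delta\gamma^{-16}$ on $E_\gamma$; in the first, write $1/|T|=|T|\cdot|T|^{-2}$. Summing over dyadic $\gamma$ yields

$$\int_{\mathcal A'}|f_k(T)|^{s}\frac{dT}{|T|}\le Cm\Delta,\qquad s=24D+17 .$$

Finally, Lemma 1(a) gives $|f_k|\le e^{-c}$ on $\mathcal A'$. In Leibniz's formula for $\partial^\alpha\Psi$, at most $D+1$ factors are differentiated. For $m_0\ge D+1+s$ and $t\in\mathcal A$, it follows that

$$|\partial^\alpha\Psi(t)|\le Cm^{D+1}e^{-cm}\sum_k|f_k(t/\sqrt m)|^s .$$

Thus $\mathcal J\le Cm^Ce^{-cm}\Delta\le C\Delta$. ∎

The last lemma passes from functions to sets. Its first step is a known type of estimate for tubes around algebraic sets (Wongkew, 1993). We prove it by comparing successive derivatives, an idea used by Kane (2011).

**Lemma 6.** *If $B\subset\mathbb R^D$ has complexity $\kappa$, there are $K_1$-limited functions $\phi^-\le1_B\le\phi^+$ such that*

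$$\|\phi^\pm\|_\infty+\int|\nabla\phi^\pm(x)|(1+|x|)^{-D-1}dx\le C,\qquad \mathbb E(\phi^+-\phi^-)(S^*)\le C\Delta .$$

*Proof.* Let $\varpi$ be either $(1+|x|)^{-D-1}$ or the density of $S^*$. In both cases, for every coordinate $j$,

$$\int\sup_{x_j}\varpi(x)\,dx_{-j}\le C . \tag{10}$$

To check this for $S^*$, note that its characteristic function has modulus

$$\det(I+4t^2/m)^{-m/4}\le(1+4|t|^2/m)^{-m/4}\le C(1+|t|)^{-M}$$

when $m\ge2M$. So its density is continuously differentiable and vanishes at infinity. Lemma 2 applies with every cutoff, and Fatou's lemma gives $\|\partial_j\varpi\|_1\le C$. This implies (10).

*Tubes.* Let $Q$ be the product of the nonzero polynomials defining $B$, and let $\Gamma=\{Q=0\}$. Then $1_B$ is constant on every ball that misses $\Gamma$, so we may assume $\Gamma\ne\emptyset$. For $r>0$, consider the boundedly many sets

$$E_{\alpha,j}=\{|\partial^\alpha Q|\le2Dr|\partial_j\partial^\alpha Q|\},\qquad \partial^\alpha Q\not\equiv0 .$$

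A nonzero univariate polynomial $P$ with roots $z_l$ satisfies $P'/P=\sum_l(x-z_l)^{-1}$. Hence $E_{\alpha,j}$ meets almost every line in direction $j$ in a set of length at most $Cr$.

If $x$ lies in none of these sets, then $Q(x)\ne0$ and $|\partial^\alpha Q(x)|\le(2Dr)^{-|\alpha|}|Q(x)|$ for all $\alpha$. Taylor's formula gives $|Q(x+z)-Q(x)|\le(e^{1/2}-1)|Q(x)|$ for $|z|\le r$, so $\operatorname{dist}(x,\Gamma)>r$. By (10),

$$\int_{\operatorname{dist}(x,\Gamma)\le r}\varpi\le Cr . \tag{11}$$

*Majorants.* Put $\varepsilon=1/K_1$ and $w(x)=(1+\operatorname{dist}(x,\Gamma)/\varepsilon)^{-2}$. Integrating (11) gives $\int w\varpi\le C\varepsilon$. Take a Schwartz probability density whose Fourier transform is supported in the unit ball, and let $\psi$ be its rescaling to width $\varepsilon$. Since $1_B$ is constant on balls that miss $\Gamma$,

$$|1_B*\psi-1_B|+\varepsilon|\nabla(1_B*\psi)|\le Cw .$$

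The ratio $w(x+\varepsilon z)/w(x)$ lies between $(1+|z|)^{-2}$ and $(1+|z|)^2$. Hence $cw\le w*\psi\le Cw$ and $\varepsilon|\nabla(w*\psi)|\le Cw$. For a large constant $C'$, the functions $\phi^\pm=(1_B\pm C'w)*\psi$ have all the stated properties. ∎

*Proof of Theorem 1.* Complexity is invariant under invertible affine maps, so we may work with $S$ and $S^*$. Take $\phi^\pm$ from Lemma 6. We claim that $|\mathbb E\phi^\pm(S)-\mathbb E\phi^\pm(S^*)|\le C\Delta$.

If $m\ge C_1\log(1/\Delta)$, this is Lemma 4. Otherwise, apply Lemma 4 to the $K$-limited function $\phi^\pm*\chi_{K/2}$, and Lemma 5 to the remainder. Therefore

$$\mathbb P(S\in B)\le\mathbb E\phi^+(S)\le\mathbb E\phi^+(S^*)+C\Delta\le\mathbb P(S^*\in B)+C\Delta .$$

The reverse inequality follows from $\phi^-$. ∎

### A.2 Proof of Theorem 2

*Part (i).* Sufficiency is Theorem 1. Suppose that $\mathcal E_1\to0$. Let $t$ belong to a fixed orthonormal basis of $\mathbb S^d$, and write

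$$W=\langle t,S\rangle=\sum_{i<j}c_{ij}\pi_i^T\pi_j,\qquad c_{ij}=2\sqrt m\,a_i^Tta_j .$$

Then

$$\mathbb EW^2=\frac1m\sum_{i<j}c_{ij}^2=2-2\sum_i(a_i^Tta_i)^2 . \tag{12}$$

The variable $\langle t,S^*\rangle$ has second moment $2$ and a bounded fourth moment, and its Kolmogorov distance from $W$ tends to zero. Hence $\liminf\mathbb EW^2\ge2$. Summing (12) over the basis gives $\sum_i\ell_i^2\to0$. By (3), this settles every subsequence on which $m$ is bounded.

Now let $m\to\infty$, so that $W\to_dN(0,2)$. For $0\le s\le1$, put $g(s)=\mathbb Ee^{\mathrm isW}$. By symmetry of the buckets,

$$g'(s)=\frac{\mathrm i}{m}\sum_{i<j}c_{ij}\,\mathbb E\big(\sigma_i\sigma_je^{\mathrm isW}\mid h(i)=h(j)=1\big).$$

On the conditioning event, $W=W_{ij}+c_{ij}\sigma_i\sigma_j+\sigma_iv_i+\sigma_jv_j$. Here $W_{ij}$ omits all terms involving $i$ or $j$, and $v_i=\sum_{l\ne i,j}c_{il}\sigma_l1\{h(l)=1\}$, with $v_j$ defined likewise. We have $\mathbb Ev_i^2\le4\ell_i$ and, unconditionally, $\mathbb E(W-W_{ij})^2\le4(\ell_i+\ell_j)$. Averaging over $\sigma_i$ and $\sigma_j$ turns the integrand into

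$$e^{\mathrm isW_{ij}}\big\{\mathrm i\sin(sc_{ij})\cos(sv_i)\cos(sv_j)-\cos(sc_{ij})\sin(sv_i)\sin(sv_j)\big\}.$$

Since $|c_{ij}|\le2\sqrt{m\ell_i\ell_j}$, the second term contributes $O(m^{-1/2})$ to $g'(s)$. By (12) and $\max_i\ell_i\to0$,

$$g'(s)=-\Big\{\frac1m\sum_{i<j}c_{ij}\sin(sc_{ij})\Big\}g(s)+o(1)$$

uniformly in $s$, and the coefficient in braces is bounded by $2$ in modulus. Solving this equation and using $g(1)\to e^{-1}$ gives $m^{-1}\sum_{i<j}(1-\cos c_{ij})\to1$.

Now $x^2/2-1+\cos x\ge c\min\{x^2,x^4\}$. So (12) implies $m^{-1}\sum_{i<j}\min\{c_{ij}^2,c_{ij}^4\}\to0$. The sum of $c_{ij}^2$ over the basis is at least $2m\ell_i\ell_j$. Therefore

$$\sum_{i\ne j}\ell_i\ell_j\min\{1,m\ell_i\ell_j\}\to0,$$

and Cauchy–Schwarz gives $\Delta\to0$.

*Part (ii).* Here $\hat\beta=0$, $d=2$ and $\ell_i=2/n$. Let $u$ and $v$ be the sketches of the indicator vectors of the even and odd indices. Then $(\Pi Z)^T\Pi y=|u|^2-|v|^2$.

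The integers $|u|^2$ and $|v|^2$ are i.i.d. with variance at most $n^2/(2m)$. By Chebyshev's inequality, at least half of their mass lies on at most $3n/\sqrt m$ values. Thus

$$\mathbb P(|u|^2=|v|^2)=\sum_l\mathbb P(|u|^2=l)^2\ge\frac{\sqrt m}{12n}.$$

On this event $\tilde\beta$ is zero or undefined. One of the intervals $\{0\}$ and $\mathbb R$ therefore gives the first bound.

For the Gaussian sketch, $\sqrt m\beta^*=\mathcal T/(1+\mathcal T/\sqrt m)$, where $\mathcal T$ has Student's distribution with $m$ degrees of freedom. The probabilities that $\sqrt m\beta^*$ lies in $[0,1]$ and in $[-1,0]$ differ by

$$\mathbb P\Big(\frac1{1+m^{-1/2}}<\mathcal T\le\frac1{1-m^{-1/2}}\Big)\ge\frac c{\sqrt m}.$$

By Corollary 1, the supremum in (ii) is at least $c/\sqrt m-C\sqrt m/n$ when $\nu$ is symmetric. A weighted average of this bound and the first one completes the proof. ∎

### A.3 Proof of Theorem 3

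Write $(y_i,X_i,Z_i)$ as a fixed injective linear image of a vector $\xi_i\in\mathbb R^d$ with $\mathbb E\xi_i\xi_i^T=I$. By the ergodic theorem, $\hat\Sigma=n^{-1}\sum_i\xi_i\xi_i^T\to I$ almost surely. For large $n$ we may take $a_i=(n\hat\Sigma)^{-1/2}\xi_i$, and then $\ell_i\le2|\xi_i|^2/n$. For every $r>0$,

$$\Delta\le\frac{Cr^2\sqrt m}{n}+\frac Cn\sum_i|\xi_i|^21\{|\xi_i|>r\}.$$

So $\Delta\to0$ almost surely if $m/n^2\to0$. With fourth moments, (3) gives $\Delta=O(\sqrt m/n)$ almost surely. By Corollary 1, it remains to study $\beta^*$ given the data. Constants may now depend on $v$ and on the population second moments.

There is a rational function $b$, smooth near $I$, such that $v^T\hat\beta=b(\hat\Sigma)$ and $v^T\beta^*=b(\hat\Sigma^{1/2}G^*\hat\Sigma^{1/2})$. The event $|S^*|\le c\sqrt m$ has probability $1-O(1/m)$. On this event,

$$\big|\sqrt m\,v^T(\beta^*-\hat\beta)-\langle t_n,S^*\rangle\big|\le C|S^*|^2/\sqrt m,\qquad t_n=\nabla b(I)+O(|\hat\Sigma-I|).$$

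The matrix $S^*$ is a normalized sum of $m$ i.i.d. centered terms with covariance $2I_D$. Also $2|\nabla b(I)|^2=v^TV_0v$. Indeed, the left side is the delta-method variance of 2SLS for centered normal data with the population second moments, and such data are homoskedastic.

The sets $\{s:\langle t_n,s\rangle\pm C|s|^2/\sqrt m\le x\}$ are convex or have convex complements. For a normalized sum of $m$ i.i.d. centered vectors $\zeta_k\in\mathbb R^D$ with identity covariance, the normal approximation error over convex sets is at most $400D^{1/4}\mathbb E|\zeta_1|^3/\sqrt m$ (Bentkus, 2003). So we may replace $S^*$ by $\mathcal N\sim N(0,2I_D)$ at cost $O(m^{-1/2})$. Dropping the quadratic term then costs at most

$$\sum_{l\ge1}\mathbb P\Big(l-1\le|\mathcal N|<l,\ |\langle t_n,\mathcal N\rangle-x|\le\frac{Cl^2}{\sqrt m}\Big)\le\frac C{\sqrt m}\sum_{l\ge1}l^{D+1}e^{-(l-1)^2/4}.$$

Thus, almost surely for large $n$, the supremum in (iii) is at most

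$$C\big(\Delta+m^{-1/2}+|\hat\Sigma-I|\big).$$

Part (i) follows by the Cramér–Wold device. Part (iii) follows from $|\hat\Sigma-I|=O_p(n^{-1/2})$ and $2n^{-1/2}\le m^{-1/2}+\sqrt m/n$.

For (ii), pass to a subsequence with $m\ge\delta n^2$ for some $\delta>0$. For large $n$, all rows fall in different buckets with probability $\prod_{i<n}(1-i/m)\ge e^{-1/\delta}$. Then $\Pi^T\Pi=I_n$ and $\tilde\beta=\hat\beta$. This atom rules out (2). ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* By Cramer's rule, the entries of $\tilde\beta$ are ratios of polynomials in $G$, with degrees bounded in terms of $p$ and $q$. The estimator exists exactly when two such polynomials are nonzero. After multiplying through by even powers of the denominators, $\{\tilde\beta\in B\}$ becomes $\{G\in B'\}$, where the complexity of $B'$ is bounded in terms of $p,q,\kappa$. The same set $B'$ serves for $\beta^*$ and $G^*$, so Theorem 1 applies. The test statistics are handled in the same way, with a $t$ statistic described by its sign and its square. ∎

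*Proof of Corollary 2.* By Theorem 1, replacing $\Pi$ by $\Pi^*$ costs at most $C\Delta$. The vector $\Pi^*(I_n-P_Z)u$ has i.i.d. normal entries and is independent of $\Pi^*Z$. Given $\Pi^*Z$, the statistic is therefore noncentral $F$. Its noncentrality $\delta$ is distributed as $R^2/(1-R^2)$ times a chi-square variable with $m$ degrees of freedom. The noncentral law is a Poisson mixture that puts weight $e^{-\delta/2}$ on the central law, and

$$\mathbb Ee^{-\delta/2}=(1-R^2)^{m/2}\ge1-mR^2/2 .$$

This proves the bound. ∎

*Proof of Corollary 3.* This sketch is a CountSketch of $s$ stacked copies of the data, each divided by $\sqrt s$. Stacking preserves the cross products and replaces each $\ell_i$ by $s$ copies of $\ell_i/s$. The bound follows from Theorem 1 and (3), and sufficiency follows from $\sum_i\ell_i^2\le d$.

For necessity, take data with exactly $d$ nonzero rows. The stacked data have $\Delta\ge d^2\min\{1,\sqrt m/s\}$, and Theorem 2(i) applies. ∎
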